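# Distributed optimization via a self-tuning event-triggered scheme with finite bit rate under metric subregularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a sum of convex, possibly nonsmooth, functions over a connected undirected network with normalized weights and instantaneous message delivery. We propose a continuous-time primal-dual algorithm with asynchronous, dynamic event-triggered communication. Inter-event times are bounded below by an absolute constant, and each agent sends $O(n)$ bits per unit time on average, where $n$ is the dimension. If a primal-dual solution exists, the trajectory converges to one. If the optimality map is $\kappa$-metrically subregular at the limit, with $\kappa\ge1$, the error eventually decays like $e^{-ct/\kappa}$, where $c>0$ is a small absolute constant. The earlier event-triggered guarantee has an exponent of inverse-square order in the modulus and requires Lipschitz gradients and real-valued messages. The agents do not know $\kappa$, the spectral gap or the network size, and they compute no global quantity. The resulting $O(\kappa\ln(1/\varepsilon))$ broadcasts per agent are worst-case optimal among zero-respecting methods in high dimension.

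**Keywords:** Distributed optimization, Event-triggered, Metric subregularity, Exponential convergence, Quantized communication

## 1 Introduction

Many estimation, learning and control tasks require networked agents to minimize the sum of their private costs. An algorithm for such a task is judged by how fast it converges, how much it communicates, and how much the agents must know in advance.

Exponential convergence does not require strong convexity. Liang, Wang and Yin [2] obtained it for a distributed primal-dual flow under metric subregularity. With fixed parameters, the guaranteed exponent is typically of order $\kappa^{-2}$, where $\kappa$ is the modulus. Recent examples are a nonsmooth distributed method [3] and the centralized Yosida flow [4]. Restarts improve the order to $\kappa^{-1}$ [5, 6], but they use a period that depends on $\kappa$ or a test on the state of the whole system. Searching over restart schedules costs logarithmic factors [7]. Decentralized methods that adapt their stepsizes are also available [8], and they run in synchronous rounds.

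Event-triggered communication lets each agent decide when to transmit. It has been analyzed under strong convexity [9, 12], restricted strong convexity [10] and the Polyak–Łojasiewicz condition [11]. Quantized methods can retain linear convergence by shrinking the quantizer at a rate computed from problem constants [13]. The closest work is that of Yu, Chen, Fan and Cheng [1]. For costs with $l_0$-Lipschitz gradients and a $k_0$-metrically subregular primal-dual map, their Theorem 1 and Remark 4 give the exponent

$$\min\Big\{\frac{3}{2k_0^2(2l_0+13\sigma_0)},\ \frac b4\Big\}.\tag{1}$$

Here $\sigma_0$ is the norm of the Laplacian and $b$ is the preset decay rate of the triggering thresholds. Their messages are real vectors, and no uniform lower bound on inter-event times is given.

We improve this theorem by means of a new algorithm. For convex problems with a primal-dual solution, on connected undirected graphs with weighted degrees at most one, our contributions are the following.

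1) Under the subregularity condition of [1, 2], we replace (1) by an absolute constant times $1/\max\{1,k_0\}$. Neither $l_0$ nor a preset decay rate enters, and the costs may be nonsmooth or encode constraints. Hölder subregularity gives polynomial rates for the same algorithm.
2) The rate is reached without knowledge of the modulus. Each agent sets one gain from its own state and the elapsed time. We know of no earlier event-triggered method with linear dependence on the modulus, even when the modulus is known.
3) Messages are finite bit strings, separated by at least $1/42$ time units. Under subregularity, accuracy $\varepsilon\to0$ costs each agent $O(\kappa\ln(1/\varepsilon))$ broadcasts and $O(n\kappa\ln(1/\varepsilon))$ bits. The broadcast count matches a lower bound for zero-respecting methods.

Section 2 collects background, and Sect. 3 presents the problem and the algorithm. Section 4 proves the main theorem. Section 5 gives examples and the lower bound, and Sect. 6 concludes.

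## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $d(z,\mathcal Z)$ for the distance to a set, and $\mathrm{col}$ for stacking vectors. A variable without an agent index is the stack of the local variables. We put $\ln_+s=\max\{\ln s,0\}$. An *absolute* constant depends on no data or parameter.

### 2.2 Metric subregularity

**Definition 1** A set-valued map $F$ is *$\kappa$-metrically subregular* at a zero $z^*$ if

$$d(z,F^{-1}(0))\le\kappa\|h\|\quad\text{for all } z \text{ near } z^* \text{ and all } h\in F(z).$$

It is *Hölder subregular of order $\alpha\in(0,1)$* at $z^*$ if this holds with right-hand side $A\|h\|^\alpha$ for some $A>0$.

### 2.3 Monotone inclusions

If $F$ is maximal monotone, then its graph is closed and $F^{-1}(0)$ is closed and convex. For $\kappa>0$, the resolvent $(I+\kappa F)^{-1}$ is everywhere defined, is nonexpansive, and fixes the zeros of $F$ [14].

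**Lemma 1** (see [14, Chap. III]) *Let $\varphi$ be proper, closed and convex on a Euclidean space. Let $f(t,v)$ be continuous in $t$ and globally Lipschitz in $v$, uniformly in $t$. From any initial point in $\operatorname{dom}\varphi$, the inclusion $\dot v\in-\partial\varphi(v)+f(t,v)$ has a unique global, locally absolutely continuous solution. This solution stays in $\operatorname{dom}\varphi$.*

### 2.4 Graph theory

Let $L=[l_{ij}]$ be the Laplacian of a weighted undirected graph $\mathcal G$ on $N\ge2$ nodes. Put $\bar L=L\otimes I_n$ and $B=\bar L^{1/2}$. Then $\|B\|^2=\sigma_0\le2\max_il_{ii}$. If $\mathcal G$ is connected, $\ker B$ consists of the vectors with equal blocks, and the range of $B$ consists of those whose blocks sum to zero.

## 3 Problem formulation and algorithm design

### 3.1 Problem formulation

Consider

$$\min_{x\in\mathbb R^{Nn}}\ \psi(x):=\sum_{i=1}^N\psi_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_N.\tag{2}$$

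**Assumption 1** Each $\psi_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $0\in\sum_i\partial\psi_i(x^*)$ for some $x^*\in\mathbb R^n$.

For finite-valued costs, the last condition says only that a minimizer exists.

**Assumption 2** The graph $\mathcal G$ is undirected and connected, and $l_{ii}\le1$ for all $i$. Broadcasts reach all neighbors without delay or loss.

The edge weights $1/\max\{\deg i,\deg j\}$ satisfy the normalization. Alternatively, all costs and weights can be divided by a common bound on the $l_{ii}$. This preserves the minimizers and multiplies the constant $k_0$ below by that bound.

Define the optimality map

$$K(x,\lambda)=\mathrm{col}\{\partial\psi(x)+B\lambda,\ -Bx\},\qquad \mathcal Z^*=K^{-1}(0).$$

It is maximal monotone, being a subdifferential plus a skew linear map. Under Assumptions 1–2, $\mathcal Z^*$ is nonempty, and the first component of each of its points solves (2).

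The hypothesis of [1, 2] concerns the map

$$H(x,q)=\mathrm{col}\{\partial\psi(x)+\bar Lx+\bar Lq,\ -\bar Lx\}.$$

We read Assumption 3 of [1] with the sampled state equal to the current state.

**Lemma 2** *Under Assumptions 1–2, if $H$ is $k_0$-metrically subregular at each of its zeros, then $K$ is $\sqrt{10}\,k_0$-metrically subregular at each of its zeros.*

*Proof* Let $(x,\lambda)$ be near a zero of $K$, and let $h=(h_1,h_2)\in K(x,\lambda)$. Put $q=B^\dagger\lambda$, where $B^\dagger$ is the pseudoinverse. Then $(x,q)$ is near a zero of $H$, and $(h_1-Bh_2,Bh_2)\in H(x,q)$. This vector has norm at most $\|h_1\|+2\|h_2\|\le\sqrt5\|h\|$.

Hence $H$ has a zero $(x',q')$ within $\sqrt5k_0\|h\|$ of $(x,q)$. The point $(x',\lambda+B(q'-q))$ is then a zero of $K$ within $\sqrt{10}k_0\|h\|$ of $(x,\lambda)$. ∎

### 3.2 Algorithm design

Agent $i$ has states $x_i,q_i,w_i,y_i\in\mathbb R^n$ and a threshold $\eta_i$. The agent and its neighbors keep identical copies of two estimates $\hat x_i,\hat q_i$. Put

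$$e_i=\mathrm{col}\{w_i-\hat x_i,\ q_i-\hat q_i\},\qquad j_i=\Big\lfloor\tfrac12\log_2\frac{\eta_i}{2n}\Big\rfloor .$$

---

**Algorithm 1** Self-tuning dynamic event-triggered algorithm

**Initialization:** Agent $i$ chooses any $a_i>0$, $\eta_i(0)>0$ and $x_i(0)\in\operatorname{dom}\psi_i$. All other vectors start at zero. The neighbors know the integer $j_i(0)$.

**S. 1.** Between its events, agent $i$ runs $\dot{\hat x}_i=0$, $\dot{\hat q}_i=\hat x_i$ and

$$\begin{cases}\dot x_i\in-\partial\psi_i(x_i)-\sum_jl_{ij}(\hat x_j+\hat q_j)-\dot w_i-\dot y_i,\\ \dot q_i=x_i,\qquad \dot w_i=5(x_i-w_i),\qquad \dot y_i=\gamma_i(x_i-y_i),\end{cases}\tag{3}$$

$$\dot\eta_i=-\gamma_i\eta_i+\|x_i-w_i\|^2-3\|e_i\|^2.\tag{4}$$

The gain is

$$\gamma_i=\min\Big\{1,\ \frac{40}{t}\Big(1+\ln_+\frac{a_i}{\|x_i-y_i\|}\Big)\Big\},\tag{5}$$

with $\gamma_i=1$ if $t=0$ or $x_i=y_i$.

**S. 2.** An event occurs at agent $i$ as soon as $\|e_i\|^2=\eta_i$.

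**S. 3.** At an event, agent $i$ rounds $2^{-j_i}e_i$ to a nearest vector $\nu\in\mathbb Z^{2n}$. It broadcasts $\nu$ and the change in $j_i$ since its previous event, or since time $0$ at the first event. An integer $m$ is sent in signed unary code, using $|m|+2$ bits.

**S. 4.** Agent $i$ and its neighbors add $2^{j_i}\nu$ to $\mathrm{col}\{\hat x_i,\hat q_i\}$.

---

*Remark 1* The fast variable $w_i$ dissipates enough energy to pay for the sampling and rounding errors. The slow variable $y_i$ damps slow oscillations, and its best gain is of order $1/\kappa$. Rule (5) sets the gain to a multiple of the decay rate observed so far. A gain that is too small produces faster decay than that observed rate, so the gain grows. The logarithm makes the rule insensitive to the difference between local and global errors.

*Remark 2* Auxiliary variables like $w_i,y_i$, with constant gains, are used by You and Mallada [15]. Anchoring gains of order $1/t$ are studied in [16], and logarithmic state-dependent gains occur in hyperexponential stabilization [17]. Dynamic triggering is due to Girard [18], and the ratio argument below follows Tabuada [19]. Positive inter-event times for consensus are obtained in [20]. The rescaled quantizer follows the zooming idea of [21].

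**Lemma 3** *Under Assumptions 1–2, Algorithm 1 has a solution on $[0,\infty)$, along which $\eta_i>0$ and $\|e_i\|^2\le\eta_i$. Consecutive events of an agent are at least $1/42$ apart. During $[0,t]$, agent $i$ sends at most $42t$ messages and at most $512nt+\ln_+(\eta_i(t)/\eta_i(0))$ bits.*

*Proof* The function $f_i(s)=s(1+\ln_+(a_i/s))$ satisfies $0\le f_i'(s)\le f_i(s)/s$ for $s\ne a_i$. Hence $s\mapsto\min\{s,40f_i(s)/t\}$ is $1$-Lipschitz, and so is the radial map $x_i-y_i\mapsto\gamma_i(x_i-y_i)$. Lemma 1 therefore solves (3) between events, and (4) is then a linear equation.

While $\|e_i\|^2\le\eta_i$, we have $\dot\eta_i\ge-4\eta_i$, so $\eta_i$ stays positive. Put $\delta_i=x_i-w_i$ and write $e_i=(e^w_i,e^q_i)$. Between the events of agent $i$, we have $\dot e_i^w=5\delta_i$ and $\dot e_i^q=\delta_i+e_i^w$. Thus

$$\tfrac{d}{dt}\|e_i\|^2\le2\sqrt{26}\,\|e_i\|\|\delta_i\|+\|e_i\|^2 .$$

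With $\phi=\|e_i\|^2/\eta_i\le1$ and $v=\|\delta_i\|/\sqrt{\eta_i}$, this gives

$$\dot\phi\le2\sqrt{26\phi}\,v-\phi v^2+2\phi+3\phi^2\le26+2+3=31.$$

Initially $\phi=0$. Just after an event, $\|e_i\|^2\le2n\,4^{j_i}/4\le\eta_i/4$. So $\phi$ needs time at least $3/124>1/42$ to reach $1$. Events cannot accumulate, and the solution is global.

Since $2^{j_i}>\frac12\sqrt{\eta_i/(2n)}$, we have $\|\nu\|_1\le2^{-j_i}\sqrt{2n}\|e_i\|+n\le5n$. Hence $\nu$ takes at most $9n$ bits. Because $\frac d{dt}\ln\eta_i\ge-4$, the total variation of $\ln\eta_i$ on $[0,t]$ is at most $8t+\ln_+(\eta_i(t)/\eta_i(0))$. The absolute values of the transmitted changes in $j_i$ sum to at most this variation plus the number of events.

The total number of bits is therefore at most $42(9n+3)t+8t+\ln_+(\eta_i(t)/\eta_i(0))$, which implies the stated bound. ∎

*Remark 3* The scheme does not need real-valued event times. An agent may instead test $\|e_i\|^2\ge\eta_i/2$ at the multiples of $1/62$. The bound $\dot\phi\le31$ still gives $\phi\le1$, so the results below persist with different absolute constants in the inter-event time and the message and bit counts.

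## 4 Main results

Assumptions 1–2 are in force throughout this section. Define

$$\lambda=Bq,\quad z=(x,\lambda),\quad \delta=x-w,\quad u=x-y,$$
$$p=(x-\hat x)+(q-\hat q),\quad r=B(x-p).$$

Then $\|p\|^2\le3\|\delta\|^2+3\|e\|^2$. For a locally integrable selection $g(t)\in\partial\psi(x(t))$, the dynamics give

$$\dot x+\dot w+\dot y=-g-B(\lambda+r),\qquad\dot\lambda=Bx.\tag{6}$$

For $\zeta=(\xi,\mu)$, we use the Lyapunov function

$$V(t;\zeta)=\|x-\xi\|^2+\|w-\xi\|^2+\|y-\xi\|^2+\|\lambda-\mu\|^2+2\sum_i\eta_i .$$

It does not jump at events, and $\sqrt V$ is $\sqrt3$-Lipschitz in $\zeta$. Put

$$R(t)=\min_{\zeta\in\mathcal Z^*}\sqrt{V(t;\zeta)}>0,\qquad R_0=R(0),$$

and let $z^\circ(t)$ attain the minimum. Finally, let

$$a=\min_ia_i,\qquad\bar a=\Big(\sum_ia_i^2\Big)^{1/2},\qquad\Lambda=\ln(2\bar a/a).$$

If the $a_i$ are equal, then $\Lambda=\ln(2\sqrt N)$.

**Lemma 4** *Let $\zeta=(\xi,\mu)$ and $g_\xi\in\partial\psi(\xi)$. Put $h=(h_1,h_2)=(g_\xi+B\mu,-B\xi)$ and $P=\langle x-\xi,g-g_\xi\rangle\ge0$. Then, almost everywhere,*

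$$\tfrac12\dot V+P+\tfrac12\|Bx\|^2+\|\delta\|^2+\sum_i\gamma_i(\|u_i\|^2+\eta_i)\le-\langle h,z-\zeta\rangle-\langle h_2,r\rangle.\tag{7}$$

*In particular, $V(\cdot;\zeta)$ is nonincreasing for $\zeta\in\mathcal Z^*$, and so is $R$. For $\zeta=z^\circ(t)$ and $h=0$,*

$$\int_t^\infty(P+\|\delta\|^2)\le\tfrac12R(t)^2,\qquad\int_t^\infty\|r\|^2\le16R(t)^2.\tag{8}$$

*Proof* In $\frac12\dot V$, the terms containing $\dot w$ and $\dot y$ sum to $-5\|\delta\|^2-\sum_i\gamma_i\|u_i\|^2$. The remaining terms are

$$-\langle x-\xi,g+B\lambda\rangle+\langle\lambda-\mu,Bx\rangle=-P-\langle h,z-\zeta\rangle,$$

$$-\langle x-\xi,Br\rangle=-\|Bx\|^2+\langle Bx,Bp\rangle-\langle h_2,r\rangle,$$

$$\sum_i\dot\eta_i=-\sum_i\gamma_i\eta_i+\|\delta\|^2-3\|e\|^2 .$$

Since $\|B\|^2\le2$, we have $\langle Bx,Bp\rangle\le\frac12\|Bx\|^2+3\|\delta\|^2+3\|e\|^2$. Adding these relations gives (7).

Integrating (7) with $h=0$ gives the first part of (8), and also $\int_t^\infty\|Bx\|^2\le R(t)^2$. By (4),

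$$3\int_t^\infty\|e\|^2\le\sum_i\eta_i(t)+\int_t^\infty\|\delta\|^2\le R(t)^2.$$

Hence $\int_t^\infty\|Bp\|^2\le5R(t)^2$. The second part of (8) follows because $1+\sqrt5\le4$. ∎

The next two lemmas use an error bound with a tolerance $\omega\ge0$.

**Condition $\mathrm{EB}(t_0,\kappa,\omega)$.** We have $\kappa\ge1$, and there is $z^*\in\mathcal Z^*$ such that

$$d(\zeta,\mathcal Z^*)\le\kappa\|h\|+\omega\quad\text{whenever } h\in K(\zeta)\text{ and }\|\zeta-z^*\|^2\le V(t_0;z^*).$$

We first show that, on a window of length proportional to $\kappa$, the local signals $u_i$ and $\eta_i$ control the entire error, including its dual part.

**Lemma 5** *There is an absolute constant $C_0>0$ with the following property. Assume $\mathrm{EB}(t_0,\kappa,\omega)$. Let $\theta\in(0,1)$, $S=\kappa/\theta^3$, $t\ge t_0$ and $R=R(t)$. Suppose that $\omega\le\theta R$ and*

$$\|y(s)-y(s')\|\le\theta R\quad\text{for all } s,s'\in[t,t+2S].\tag{9}$$

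*Then*

$$R(t+S)^2\le\frac{17}{S}\int_t^{t+S}\Big(\|u\|^2+\sum_i\eta_i\Big)+C_0\theta R^2.\tag{10}$$

*Proof* All $O(\cdot)$ constants in this proof are absolute. Put

$$T=\kappa/\theta^2=\theta S,\qquad \mathsf M[F]=\frac1S\int_t^{t+S}F,\qquad U=\mathsf M\|u\|^2.$$

Write $z^\circ(t)=(x^\circ,\lambda^\circ)$ and $g^\circ=-B\lambda^\circ$. A tilde denotes subtraction of $x^\circ$ from $x,w,y$, of $\lambda^\circ$ from $\lambda$, and of $g^\circ$ from $g$. On $[t,\infty)$, the vectors $\tilde x,\tilde w,\tilde y,\tilde\lambda$ have norm at most $R$.

By (8) and $S\ge\theta^{-2}$, both $\mathsf M\|\delta\|$ and $\mathsf M\|r\|$ are $O(\theta R)$. For $\tau\in[0,T]$, put $\Delta F(s)=F(s+\tau)-F(s)$. Every function $F$ bounded on $[t,\infty)$ satisfies

$$\|\mathsf M[\Delta F]\|\le2\theta\sup_{[t,\infty)}\|F\|.\tag{11}$$

*Step 1: time averages are close to $\mathcal Z^*$.* For $s\in[t,t+S]$, let

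$$\bar z(s)=(\bar x(s),\bar\lambda(s))=\frac1T\int_s^{s+T}z.$$

Put $\zeta=(I+\kappa K)^{-1}\bar z(s)$, $h=(\bar z(s)-\zeta)/\kappa\in K(\zeta)$ and $\rho=\kappa\|h\|$. By convexity of balls and nonexpansiveness of the resolvent, $\zeta$ lies in the ball of Condition EB and within $R$ of $z^\circ(t)$. Thus $\frac12V(s;\zeta)\le\frac12(1+\sqrt3)^2R^2\le4R^2$.

Integrating (7) over $[s,s+T]$ and using (8) gives

$$\frac T\kappa\rho^2\le4R^2+\frac\rho\kappa\,4R\sqrt T .$$

Hence $\rho^2\le4\theta^2R^2+4\theta R\rho$, so $\rho\le5\theta R$. Condition EB now yields

$$d(\bar z(s),\mathcal Z^*)\le2\rho+\omega\le11\theta R.\tag{12}$$

*Step 2: primal motion controls dual motion.* The convex function

$$\tilde\psi(v)=\psi(x^\circ+v)-\psi(x^\circ)-\langle g^\circ,v\rangle$$

is nonnegative and vanishes at $0$, and $\tilde g\in\partial\tilde\psi(\tilde x)$. With $P=\langle\tilde x,\tilde g\rangle$, for almost all $s,s'$ we have

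$$\langle\tilde g(s),\tilde x(s')\rangle\le P(s)+\tilde\psi(\tilde x(s'))-\tilde\psi(\tilde x(s))\le P(s)+P(s').$$

Let $X(s)=\int_s^{s+\tau}\tilde x$. Integrating the last inequality and using (8) gives

$$\mathsf M\langle\tilde g,X\rangle\le\frac{2\tau}S\int_t^\infty P\le\theta R^2.$$

Put $m=\tilde x+\tilde w+\tilde y$. By (6), $\tilde g=-\dot m-B\tilde\lambda-Br$. Also $BX=\Delta\lambda$, $\dot X=\Delta x$ and $\|X\|\le TR$. We integrate the term containing $\dot m$ by parts. Its boundary terms and the term containing $r$ contribute $O(\theta R^2)$, so

$$-\mathsf M\langle\tilde\lambda,\Delta\lambda\rangle\le-\mathsf M\langle m,\Delta x\rangle+O(\theta R^2).$$

Here $m=2\tilde x+\tilde y-\delta$. The contribution of $\delta$ is $O(\theta R^2)$. So is that of $\tilde y$: by (9) we may replace $\tilde y$ with the constant $\tilde y(t)$, and $\mathsf M[\Delta x]=O(\theta R)$ by (11).

Now apply (11) and the identity

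$$-\langle F,\Delta F\rangle=\tfrac12\|\Delta F\|^2-\tfrac12\Delta(\|F\|^2)$$

to $F=\tilde\lambda$ and $F=\tilde x$. We obtain

$$\mathsf M\|\Delta\lambda\|^2\le2\,\mathsf M\|\Delta x\|^2+O(\theta R^2).\tag{13}$$

*Step 3: combining the estimates.* Since $\Delta x=\Delta u+\Delta y$, relations (9) and (11) give $\mathsf M\|\Delta x\|^2\le4U+O(\theta R^2)$. Average this inequality and (13) over $\tau\in[0,T]$. Jensen's inequality gives the following bounds, each up to an added $O(\theta R^2)$:

$$\mathsf M\|x-\bar x\|^2\le4U,\qquad\mathsf M\|w-\bar x\|^2\le4U,$$
$$\mathsf M\|\lambda-\bar\lambda\|^2\le8U,\qquad\mathsf M\|y-\bar x\|^2\le U.$$

The second uses $w=x-\delta$. The fourth uses $\bar x(s)-y(s)=T^{-1}\int_s^{s+T}u+O(\theta R)$. Therefore

$$\mathsf M[V(\cdot;\bar z(\cdot))]\le17U+2\,\mathsf M\Big[\sum_i\eta_i\Big]+O(\theta R^2).$$

Finally, $V(s;\bar z(s))=O(R^2)$. By (12) and the Lipschitz property of $\sqrt V$,

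$$R(t+S)^2\le R(s)^2\le V(s;\bar z(s))+O(\theta R^2)$$

for $s\in[t,t+S]$. Averaging over $s$ proves (10). ∎

From now on, fix the absolute constants

$$\theta=\frac1{18(1+C_0)},\qquad C_1=\frac{140}{\theta^4},\qquad c=\frac1{8C_1}.$$

They enter only the analysis.

**Lemma 6** *There is an absolute constant $C$ such that $\mathrm{EB}(t_0,\kappa,\omega)$ implies*

$$R(t)\le\max\{\omega/\theta,\ 2ae^{-ct/\kappa}\}\quad\text{for all } t\ge C\Big(1+\frac{R_0}a\Big)\Big(\kappa\Lambda^2+\frac{t_0^2}\kappa\Big).$$

*Proof* Put $S=\kappa/\theta^3$, $\ell(t)=\ln\frac a{2R(t)}$ and $G(t)=1+\max\{\ell(t),0\}$. Call a time $t\ge t_0$ *active* if $t\ge C_1\kappa(G(t)+\Lambda)$. At an active time, $S/t\le1/140$.

*Step 1: progress at active times.* Let $t$ be active. Write $R=R(t)$ and $G=G(t)$, and suppose that $\omega\le\theta R$. On $[t,\infty)$ we have $\|u\|^2\le2R^2$.

Put $\rho_i=Ra_i/\bar a$, so that $\sum_i\rho_i^2=R^2$. The function $f_i$ from the proof of Lemma 3 is nondecreasing, and $1+\ln_+(\bar a/R)\le G+\Lambda$. Hence, on $[t,\infty)$,

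$$\|\dot y_i\|\le\frac{40}tf_i\big(\max\{\|u_i\|,\rho_i\}\big)\le\frac{40(G+\Lambda)}t\max\{\|u_i\|,\rho_i\}.$$

It follows that $\|\dot y\|\le40\sqrt3(G+\Lambda)R/t\le\theta R/(2S)$. Thus (9) holds.

On the other hand, $\|u_i\|\le2R$ and (5) give $\gamma_i\ge\beta/S$ on $[t,t+S]$, where

$$\beta=\frac{40GS}{t+S}\le\theta .$$

Let $R'=R(t+S)$, and let $W$ be the average of $\|u\|^2+\sum_i\eta_i$ over $[t,t+S]$. Then (7) and (10) give

$$R'^2\le R^2-2\beta W,\qquad R'^2\le17W+C_0\theta R^2.$$

Eliminating $W$ gives $(1+2\beta/17)R'^2\le(1+2\beta C_0\theta/17)R^2$. Since $s-s^2/2\le\ln(1+s)\le s$ for $s\ge0$,

$$\ell(t+S)-\ell(t)\ge\frac\beta{17}\big(1-(1+C_0)\theta\big)=\frac\beta{18}\ge2.2\,\frac{GS}t.\tag{14}$$

*Step 2: iteration.* Put $\Phi=e^\ell$ if $\ell\le0$, and $\Phi=1+\ell$ otherwise. Then $\Phi$ is nondecreasing in time. As a function of $\ell$ it is convex, with derivative $\Phi/G$. So (14) implies

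$$\Phi(t+S)\ge(1+2.2S/t)\,\Phi(t)\ge(1+S/t)^2\,\Phi(t).\tag{15}$$

Let $t_1=\max\{t_0,2C_1\kappa(1+\Lambda)\}$, so that $t_1\ge S$. We claim that at each grid time $t\in\{t_1,t_1+S,\dots\}$, either $R(t)<\omega/\theta$ or

$$\Phi(t)\ge\min\Big\{\Phi(t_1)\frac{t^2}{t_1^2},\ \frac t{4C_1\kappa}\Big\}.\tag{16}$$

The claim holds at $t_1$, and the first alternative persists once it occurs. Suppose that $R(t)\ge\omega/\theta$ and that (16) holds at $t$. If $t$ is active, (15) gives (16) at $t+S$. If $t$ is not active, then

$$G(t)>\frac t{C_1\kappa}-\Lambda\ge\frac t{2C_1\kappa}+1.$$

In that case $\Phi(t+S)\ge\Phi(t)=G(t)\ge(t+S)/(4C_1\kappa)$. This proves the claim.

Note that $\Phi(t_1)\ge(1+2R_0/a)^{-1}$. Put $t_2=(1+2R_0/a)t_1^2/(C_1\kappa)$, so that $t_2\ge2t_1$. At grid times $t\ge t_2$, the minimum in (16) equals $t/(4C_1\kappa)\ge1$. Then (16) gives $R(t)\le2a\,e^{-t/(4C_1\kappa)}$.

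For any $t\ge2t_2$, the last grid time not exceeding $t$ is at least $t/2$. The lemma follows because $R$ is nonincreasing and $\Lambda\ge\ln2$. ∎

**Theorem 1** *There are absolute constants $c,C>0$ such that, under Assumptions 1–2, Algorithm 1 has the following properties.*

1. *Each agent's events are at least $1/42$ apart. During $[0,t]$, agent $i$ sends at most $512nt+\ln(R_0^2/\eta_i(0))$ bits.*
2. *The trajectory $z(t)$ converges to a point $z^\infty\in\mathcal Z^*$. In particular, all $x_i(t)$ converge to the same minimizer of $\sum_i\psi_i$.*
3. *If $K$ is $\kappa$-metrically subregular at $z^\infty$, with $\kappa\ge1$, then for all sufficiently large $t$,*
$$\|z(t)-z^\infty\|\le4a\,e^{-ct/\kappa}.\tag{17}$$
*If the subregularity inequality holds on the closed ball of radius $R_0$ about $z^\circ(0)$, then (17) holds for all $t\ge C\kappa(1+R_0/a)\Lambda^2$.*
4. *If $K$ is Hölder subregular of order $\alpha\in(0,1)$ at $z^\infty$, then, with an implied constant that depends on the problem,*
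$$\|z(t)-z^\infty\|=O\big((\ln t/t)^{\alpha/(1-\alpha)}\big).$$

*Proof* Part 1 follows from Lemma 3, since $\eta_i(t)\le R_0^2$ for all $t\ge0$.

For part 2, we claim that for each $\omega>0$, Condition $\mathrm{EB}(0,\kappa,\omega)$ holds for some $\kappa$ with $z^*=z^\circ(0)$. Otherwise there would be a bounded sequence $\zeta_k$ and vectors $h_k\in K(\zeta_k)$ with $d(\zeta_k,\mathcal Z^*)>k\|h_k\|+\omega$. Then $h_k\to0$. Since $K$ has a closed graph, a cluster point of $\zeta_k$ would lie in $\mathcal Z^*$ while having distance at least $\omega$ from it. This contradiction proves the claim, and Lemma 6 gives $R(t)\to0$.

Let $Z=(x,w,y,\lambda)$. For $t'\ge t$ we have $V(t';z^\circ(t))\le R(t)^2$, so $\|Z(t')-Z(t)\|\le2R(t)$. Thus $Z$ converges. Since $R\to0$, the limit $z^\infty$ of $z$ lies in $\mathcal Z^*$, and

$$\|z(t)-z^\infty\|\le2R(t),\qquad V(t;z^\infty)\to0.\tag{18}$$

For part 3, (18) shows that $\mathrm{EB}(t_0,\kappa,0)$ holds with $z^*=z^\infty$ for some large $t_0$. Under the stronger hypothesis it holds with $t_0=0$ and $z^*=z^\circ(0)$. In both cases, Lemma 6 and (18) give (17).

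For part 4, fix $t_0$ so that the Hölder inequality holds on the ball of Condition EB about $z^\infty$. Put $\chi=\alpha/(1-\alpha)$. For any $\kappa\ge1$, set $\omega=A^{1/(1-\alpha)}\kappa^{-\chi}$. Then $A\|h\|^\alpha\le\max\{\omega,\kappa\|h\|\}$, so $\mathrm{EB}(t_0,\kappa,\omega)$ holds.

Given a large $t$, choose $\kappa=ct/(\chi\ln t)$. The time threshold in Lemma 6 is then $o(t)$, and $e^{-ct/\kappa}=t^{-\chi}$. Lemma 6 and (18) finish the proof. ∎

*Remark 4* Under the hypothesis of [1], Lemma 2 gives (17) with $\kappa=\max\{1,\sqrt{10}k_0\}$. By parts 1 and 3, accuracy $\varepsilon\to0$ then costs each agent $O(\kappa\ln(1/\varepsilon))$ broadcasts and $O(n\kappa\ln(1/\varepsilon))$ bits, with absolute implied constants. The exponent does not depend on the choices of $a_i$ and $\eta_i(0)$. The constant $c$ produced by the proof is very small, and we have not optimized it. The improvement over (1) is therefore in order of magnitude, and need not hold numerically on well-conditioned instances.

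*Remark 5* Step 1 of Lemma 5 adapts the averaging argument behind restarted primal-dual methods [5], although the algorithm never forms an average or restarts. Step 2 compares subgradients at two different times, as in the multipliers of Zames and Falb [22]. This is why only the primal variables need the adaptive gain, and why neighbors need not agree on it.

## 5 Examples

The comparisons in this section are analytical.

**Piecewise linear-quadratic costs.** For such costs, the graph of $K$ is a finite union of polyhedra. By Robinson's theorem [23], such a map is metrically subregular at each of its zeros. Under Assumptions 1–2, (17) therefore covers distributed linear programs, convex quadratic programs and the lasso.

**Flat costs on a ring.** The example in [1, 2] uses a ring and differentiable convex costs that vanish on a common interval. Take $N$ agents with edge weights $1/2$, and suppose that the limit is interior to this interval. The smallest positive eigenvalue of $L$ is $\sigma_2=1-\cos(2\pi/N)$.

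Near $z^\infty$ we have $K(x,\lambda)=(B\lambda,-Bx)$, so we may take $\kappa=\max\{1,\sigma_2^{-1/2}\}=O(N)$. For $H$, perturbing $q$ along an eigenvector for $\sigma_2$ shows that $k_0\ge1/\sigma_2$. The exponent (1) is thus $O(N^{-4})$, whereas Theorem 1 gives $\Omega(N^{-1})$ without any agent knowing $N$.

**A worst-case instance.** Consider differentiable costs. Call a method *zero-respecting* if the vectors that agent $i$ holds or sends lie in every coordinate subspace that contains the vectors it has received and is mapped into itself by $\nabla\psi_i$. This allows unlimited local computation and arbitrary event times. Algorithm 1 with $x(0)=0$ is zero-respecting, because both the flow and the rounding preserve such subspaces.

The instance below is the split chain of Arjevani and Shamir [24]. We rescale it and compute its modulus.

**Proposition 1** *For every $\kappa\ge5$ and $\varepsilon\in(0,1/2)$, there is a two-agent quadratic problem, in sufficiently high dimension, with the following properties. It satisfies Assumptions 1–2, and both $K$ and $H$ satisfy the $\kappa$-subregularity inequality globally. Every zero-respecting method needs at least $\frac\kappa8\ln\frac1{2\varepsilon}-1$ broadcasts in total before either agent holds a vector $v$ with $\|v-x^*\|\le\varepsilon\|x^*\|$.*

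*Proof* Use one edge of weight $1$. Put $M=\kappa/5$, and define $\varrho\in(0,1)$ by $\varrho+\varrho^{-1}=2+2/M^2$. Then $\ln(1/\varrho)\le\sqrt2/M$. Choose an even $n$ with $\varrho^n\le\varepsilon$. With the convention $v_0=1$, let

$$\psi_1(v)=\frac{\|v\|^2}{2M}+\frac M2\sum_{j=0,2,\dots,n-2}(v_j-v_{j+1})^2+\frac M2(1-\varrho)v_n^2,$$

$$\psi_2(v)=\frac{\|v\|^2}{2M}+\frac M2\sum_{j=1,3,\dots,n-1}(v_j-v_{j+1})^2.$$

The minimizer of the sum is $x^*=(\varrho^j)_{j=1}^n$. The Hessian $Q$ of $\psi$ satisfies $M^{-1}I\preceq Q\preceq3MI$.

Let $\tilde z=(\tilde x,\tilde\lambda)$ be $z$ minus its projection onto $\mathcal Z^*$, so that $\tilde\lambda\perp\ker B$. Let $h=K(z)$. Then $\langle\tilde x,Q\tilde x\rangle=\langle h,\tilde z\rangle$, which gives

$$\|\tilde x\|^2\le M\|h\|\|\tilde z\|,\qquad\|Q\tilde x\|^2\le3M\|h\|\|\tilde z\|.$$

Also $2\|\tilde\lambda\|^2=\|B\tilde\lambda\|^2\le2\|h\|^2+2\|Q\tilde x\|^2$. Hence $\|\tilde z\|^2\le\|h\|^2+4M\|h\|\|\tilde z\|$, and so $\|\tilde z\|\le5M\|h\|$. For $H$, the same bound follows by using $Q+\bar L\preceq5MI$ in place of $Q$, together with $\|\bar L\tilde q\|^2=4\|\tilde q\|^2$.

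Let $E_j$ be the span of the first $\min\{j,n\}$ coordinate vectors. It is invariant under $\nabla\psi_1$ for odd $j$ and under $\nabla\psi_2$ for even $j$. By induction, after $m$ broadcasts all vectors held by the agents lie in $E_{m+1}$. Every $v\in E_{m+1}$ satisfies

$$\|v-x^*\|^2\ge(\varrho^{2(m+1)}-\varrho^{2n})\|x^*\|^2.$$

Accuracy $\varepsilon$ therefore forces $\varrho^{m+1}\le2\varepsilon$. Hence $m+1\ge\frac M{\sqrt2}\ln\frac1{2\varepsilon}\ge\frac\kappa8\ln\frac1{2\varepsilon}$. ∎

## 6 Conclusion

For convex problems on connected undirected graphs with normalized weights, we gave an event-triggered algorithm whose eventual exponent is inversely proportional to the metric subregularity modulus. It needs no knowledge of that modulus, no smoothness and no real-valued messages. Its broadcast count has the best possible worst-case order among zero-respecting methods. We have not shown that the bit count or the Hölder rate is optimal, and the analysis does not cover delays or directed graphs.

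## References

1. X. Yu, X. Chen, Y. Fan, S. Cheng, Distributed optimization via dynamic event-triggered scheme with metric subregularity condition. *Auton. Intell. Syst.* **4** (2024)
2. S. Liang, L. Wang, G. Yin, Exponential convergence of distributed primal–dual convex optimization algorithm without strong convexity. *Automatica* **105**, 298–306 (2019)
3. T. Yuan, X. Xiao, Linear convergence rate analysis of Proximal-Tracking for nonsmooth distributed optimization. arXiv:2609.27400
4. R.T. Marcavillaca, F. Roldán, Convergence rates of inertial dynamics under metric subregularity. arXiv:2612.08217
5. D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.* **201**, 133–184 (2023)
6. B. Liu, J. Cao, W. Yin, Z. Wen, Restarted reflected Halpern acceleration for augmented primal-dual methods. arXiv:2606.16552
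7. V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration. *SIAM J. Optim.* **30**, 262–289 (2020)
8. X. Chen, I. Kuruzov, G. Scutari, Adaptive decentralized composite optimization via three-operator splitting. arXiv:2602.17545
9. S.S. Kia, J. Cortés, S. Martínez, Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication. *Automatica* **55**, 254–264 (2015)
10. X. Yi, L. Yao, T. Yang, J. George, K.H. Johansson, Distributed optimization for second-order multi-agent systems with dynamic event-triggered communication, in *Proc. IEEE Conf. Decis. Control* (2018), pp. 3397–3402
11. L. Xu, X. Yi, Y. Shi, K.H. Johansson, T. Chai, T. Yang, Distributed nonconvex optimization with event-triggered communication. *IEEE Trans. Autom. Control* **69**, 2745–2752 (2024)
12. G.D. Er, S. Trimpe, M. Muehlebach, Distributed event-based learning via ADMM, in *Proc. ICML* (2025)
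13. S. Magnússon, H. Shokri-Ghadikolaei, N. Li, On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Process.* **68**, 6101–6116 (2020)
14. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert* (North-Holland, 1973)
15. P. You, E. Mallada, Saddle flow dynamics: observable certificates and separable regularization. arXiv:2009.14714
16. J.J. Suh, J. Park, E.K. Ryu, Continuous-time analysis of anchor acceleration. arXiv:2304.00771
17. K. Zimenko, D. Efimov, A. Polyakov, Stability analysis and stabilization of systems with hyperexponential rates. arXiv:2207.08033
18. A. Girard, Dynamic triggering mechanisms for event-triggered control. *IEEE Trans. Autom. Control* **60**, 1992–1997 (2015)
19. P. Tabuada, Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Autom. Control* **52**, 1680–1685 (2007)
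20. J. Berneburg, C. Nowzari, Robust dynamic event-triggered coordination with a designable minimum inter-event time. arXiv:1903.04734
21. R.W. Brockett, D. Liberzon, Quantized feedback stabilization of linear systems. *IEEE Trans. Autom. Control* **45**, 1279–1289 (2000)
22. G. Zames, P.L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* **6**, 89–108 (1968)
23. S.M. Robinson, Some continuity properties of polyhedral multifunctions. *Math. Program. Stud.* **14**, 206–214 (1981)
24. Y. Arjevani, O. Shamir, Communication complexity of distributed convex learning and optimization, in *Adv. Neural Inf. Process. Syst.* **28** (2015)
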